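\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,graphicx}
\usepackage[margin=2.6cm]{geometry}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\df}{\operatorname{df}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}

\begin{document}

\begin{center}
\Large\textbf{Global convergence of the stochastic Gauss--Newton method\\ with an arbitrary batch size and its sharp damping threshold}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
\noindent The stochastic Gauss--Newton method makes a Levenberg--Marquardt step on $b$ randomly chosen equations of a system $F(x)=0$ of $m$ equations. We prove that it converges linearly to an exact solution from an arbitrary starting point, for every batch size, with uniform sampling and unit step. The Jacobian is assumed to be $L$-Lipschitz and to have full row rank, with singular values at least $\sqrt\mu$. Put $Q=L\|F(x_0)\|/\mu$. The damping has to exceed a level $\lambda_b$ determined by the linearization at $x_0$, and a level of order $Q^2\mu$. The number of iterations is then $O\bigl(\frac mb(\lambda_b/\mu+1+Q^2)\ln\frac1\epsilon\bigr)$, and the size of the Jacobian enters only through $\lambda_b$. The level $Q^2\mu$ is sharp. For every $b<m$ we construct a square system on which damping below a constant multiple of this level never brings the residual under its initial value, whatever the batches are. In particular, damping proportional to the residual, which is sufficient for $b=m$, fails already for $b=m-1$. The same analysis shows that stochastic gradient descent keeps the step size and the rate that it has on linear systems as long as $Q^2$ is at most of the order of the condition number. This range is also sharp.

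\textbf{Keywords}: systems of nonlinear equations, Gauss--Newton method, Levenberg--Marquardt damping, block Kaczmarz method, stochastic optimization, overparameterized model, Polyak--{\L}ojasiewicz condition, complexity estimate
\end{abstract}

\section{Introduction}

\subsection{Motivation}

Consider a smooth system of equations
\begin{equation}\label{eq:system}
F(x)=0,\qquad F:\R^n\to\R^m,
\end{equation}
with Jacobian $J(x)$. Fitting an \emph{overparameterized model} to $m$ observations is the case $m\le n$. Suppose that $J$ is $L$-Lipschitz and \emph{uniformly nondegenerate}, that is, $J(x)J(x)^T\succeq\mu I$. Nesterov \cite{Nesterov2007} showed that a regularized Gauss--Newton method then reaches its region of fast local convergence in $O(1+Q)$ iterations, where
\[
Q=\frac{L\|F(x_0)\|}{\mu}.
\]
The same holds for the Levenberg--Marquardt step with damping $L\|F(x_k)\|$ \cite{YG2021}, and this order is optimal among methods that move in the span of the rows of the Jacobians \cite{YG2026}. The norm of the Jacobian does not appear in the estimate. This is the main advantage of the method over gradient descent.

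When $m$ is large, the step is computed from a random batch $B_k$ of $b$ equations:
\begin{equation}\label{eq:sgn}
x_{k+1}=x_k-J_{B_k}(x_k)^T\bigl(J_{B_k}(x_k)J_{B_k}(x_k)^T+\lambda_kI\bigr)^{-1}F_{B_k}(x_k).
\end{equation}
Yudin and Gasnikov \cite{YG2021} study this iteration as the \emph{method of three stochastic squares}. It is also known as the subsampled Gauss--Newton or natural gradient method \cite{RenGoldfarb,ChenHeyl,GHL}, and as the regularized block Kaczmarz method. For $b<m$ the estimates of \cite[Theorems 10 and 11]{YG2021} contain an error that does not decrease with $k$. That paper obtains exact convergence for a different step, built from two independent batches. The rate there is quadratic in the condition number and is best in the limit where the step becomes a stochastic gradient step \cite[Theorem 18]{YG2021}. Exact convergence of the single-batch method is left as a hypothesis \cite[Section 6]{YG2021}. So the question is whether \eqref{eq:sgn} solves \eqref{eq:system} with a small batch, and whether it can do so without losing its advantage over gradient methods.

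The difficulty is that one batch supplies both the residual and the matrix that is inverted. The mean step has the form $J^TW(x)F$, with a weight matrix $W(x)$ that depends on the point. It need not be a descent direction for $\|F\|^2$. For linear systems one uses the distance to the solution instead, and the theory is well developed \cite{NeedellTropp,GowerRichtarik,DerezinskiYang}. Nonlinear extensions assume star-convexity \cite{YuanLazaricGower} or a tangential cone condition \cite{WangLi}, or consider networks so wide that the Jacobian hardly moves \cite{Cai}. Model-based analysis gives sublinear rates with growing damping \cite{DavisDrusvyatskiy}. Other papers change the method by adding variance reduction \cite{TranDinh} or by accumulating the preconditioner \cite{Cayci}.

The closest work is that of Goldshlager, Hu and Lin \cite{GHL}, who identify this coupling as the main obstacle. They replace uniform sampling by squared volume sampling, a theoretical proxy under which the mean step is a preconditioned gradient. For the proxy they prove convergence to stationarity with vanishing step sizes, and linear rates for linear models.

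In this work we analyse \eqref{eq:sgn} itself and find how much damping the nonlinearity requires. The answer is quadratic in the initial residual, although linear damping is enough for the full system. Quadratic damping was introduced by Yamashita and Fukushima \cite{YamashitaFukushima} for a different purpose, namely local convergence of the deterministic method.

\subsection{Contents of the paper}

Section~\ref{sec:results} summarizes the estimates. Section~\ref{sec:method} describes the local model, the assumptions and the scheme. Section~\ref{sec:analysis} contains the convergence theorem, the matching counterexample and a general theorem on weighted steps. Section~\ref{sec:sgd} treats stochastic gradient descent and compares the two methods. All proofs are in the Appendix.

\subsection{Notation}

Vector norms are Euclidean and matrix norms are spectral. For $H\succeq0$ we write $\|v\|_H^2=\la Hv,v\ra$. A batch is a subset $B\subseteq\{1,\dots,m\}$ of size $b$. The symbols $F_B$ and $J_B$ denote the corresponding rows of $F$ and $J$, and $S_B$ is the diagonal projector onto the coordinates in $B$. We put
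\[
p=\frac bm,\qquad K(x)=J(x)J(x)^T,\qquad r_0=\|F(x_0)\|>0,\qquad Q=\frac{Lr_0}{\mu}.
\]
The map $F$ is continuously differentiable on $\R^n$, and $\cF$ is the closed ball of radius $R$ centred at $x_0$. Each convergence theorem specifies $R$. The condition numbers are
\[
\kappa_b=\frac{\beta_b}{\mu},\qquad\kappa=\kappa_m,\qquad\text{where}\quad\beta_b=\max_{x\in\cF,\ |B|=b}\|J_B(x)\|^2 .
\]
The letter $C$ denotes absolute constants, which may differ from line to line.

\section{Main results}\label{sec:results}

Theorem~\ref{th:main} proves linear convergence of \eqref{eq:sgn} for every batch size. The cost of the linear problem and the cost of the nonlinearity are added, whereas the estimate of \cite{YG2021} multiplies them. Theorem~\ref{th:trap} shows that the order of the damping cannot be reduced. Theorem~\ref{th:sgd} gives the corresponding result for stochastic gradient descent (SGD).

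Table~\ref{tab} lists the estimates for a fixed probability of success. The quantity $\lambda_b$ is defined in \eqref{eq:lambdab}. It never exceeds $\beta_b$, and it can be smaller by an arbitrarily large factor. The first two rows restate earlier results in our notation; see Section~\ref{sec:sgd}.

\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.6}
\resizebox{\textwidth}{!}{
\begin{tabular}{l|l|l|l}
Method & Source & Restriction & Number of iterations\\ \hline
two batches, or SGD & \cite{YG2021,Bassily} & small step & $O\bigl(\frac mb\kappa_b(\kappa+Q)\ln\frac1\epsilon\bigr)$\\
SGD & \cite{Aiming} & $Q\lesssim\kappa^{-1/2}$ & $O\bigl(\frac mb\kappa_b\ln\frac1\epsilon\bigr)$\\ \hline
Gauss--Newton \eqref{eq:sgn} & Theorem~\ref{th:main} & $\lambda\asymp\lambda_b+\mu+Q^2\mu$ & $O\bigl(\frac mb(\lambda_b/\mu+1+Q^2)\ln\frac1\epsilon\bigr)$\\
Gauss--Newton \eqref{eq:sgn} & Theorem~\ref{th:trap} & $b<m$, \ $\lambda_k\lesssim(1-p)^2Q^2\mu$ & may never converge\\
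SGD & Theorem~\ref{th:sgd} & $\eta^{-1}\asymp\beta_b+\mu+Q^2\mu$ & $O\bigl(\frac mb(\kappa_b+1+Q^2)\ln\frac1\epsilon\bigr)$
\end{tabular}}
\caption{Estimates for solving \eqref{eq:system} with batches of size $b$.}\label{tab}
\end{table}

\section{The stochastic Gauss--Newton method}\label{sec:method}

\subsection{The stochastic local model}

For $\lambda_k=\lambda>0$, the point \eqref{eq:sgn} minimizes over $y$ the local model
\[
\|F_B(x)+J_B(x)(y-x)\|^2+\lambda\|y-x\|^2,\qquad x=x_k,\quad B=B_k .
\]
The model of \cite{YG2021}, with parameters $\tau_k$ and $L_k$, has the same minimizer when $\lambda=b\tau_kL_k$. The main choice there is $\tau_k=\|F_{B_k}(x_k)\|/\sqrt b$, with $L_k$ found by a line search on the batch. It gives
\begin{equation}\label{eq:linear}
\lambda_k=\sqrt b\,L_k\|F_{B_k}(x_k)\|,\qquad L_k=O(L).
\end{equation}

Let $W_B(x)$ be the $m\times m$ matrix equal to $(J_B(x)J_B(x)^T+\lambda I)^{-1}$ on the block $B\times B$ and to zero elsewhere. Then \eqref{eq:sgn} takes the form
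\begin{equation}\label{eq:weighted}
x_{k+1}=x_k-J(x_k)^TW_{B_k}(x_k)F(x_k).
\end{equation}
We use two standard expressions for this matrix:
\begin{equation}\label{eq:var}
\la W_Bv,v\ra=\max_{u=S_Bu}\bigl\{2\la u,v\ra-\la(K+\lambda I)u,u\ra\bigr\}
=\frac1\lambda\min_{d\in\R^n}\bigl\{\|S_B(v-Jd)\|^2+\lambda\|d\|^2\bigr\}.
\end{equation}

\subsection{Assumptions used}

\begin{assumption}[Lipschitz Jacobian]\label{as:lip}
$\|J(x)-J(y)\|\le L\|x-y\|$ for all $x,y\in\cF$.
\end{assumption}

This implies
\begin{equation}\label{eq:taylor}
\|F(y)-F(x)-J(x)(y-x)\|\le\tfrac L2\|y-x\|^2,\qquad x,y\in\cF.
\end{equation}

\begin{assumption}[Uniform nondegeneracy]\label{as:nondeg}
$K(x)\succeq\mu I$ for all $x\in\cF$, where $\mu>0$.
\end{assumption}

For SGD the following weaker condition is enough.

\begin{assumption}[Polyak--{\L}ojasiewicz condition]\label{as:pl}
$\|J(x)^TF(x)\|^2\ge\mu\|F(x)\|^2$ for all $x\in\cF$, where $\mu>0$.
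\end{assumption}

The radius $R$ will be of order $r_0/\sqrt\mu$. Over such a ball the Jacobian can change by about $Q\sqrt\mu$. We put no restriction on $Q$, so the system need not be close to a linear one.

\subsection{Scheme of the optimization process}

The damping has to account both for the nonlinearity and for the sampling of rows. For the latter we use the maximal degrees of freedom of Bach \cite{Bach}, evaluated at the starting point:
\[
\df(t)=m\max_i\bigl[K(x_0)(K(x_0)+tI)^{-1}\bigr]_{ii},\qquad t>0.
\]
This function is continuous and nonincreasing. With the convention $\inf\emptyset=\infty$, define
\begin{equation}\label{eq:lambdab}
\lambda_b=\min\Bigl\{\max_i\|\nabla F_i(x_0)\|^2,\ \ \inf\bigl\{\lambda>0:\ b\ge16\bigl(\df(\lambda/p)+1\bigr)\ln(2m)\bigr\}\Bigr\}.
\end{equation}

\begin{center}
\fbox{\parbox{0.92\textwidth}{
\textbf{Scheme 1. The stochastic Gauss--Newton method with constant damping}

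\smallskip
\textbf{Input:} a point $x_0$, a batch size $b$, a damping parameter $\lambda>0$.

\textbf{Repeat for $k=0,1,\dots$:}

\quad 1. draw $B_k$ uniformly among the batches of size $b$, independently of the past;

\quad 2. solve the $b\times b$ system $\bigl(J_{B_k}(x_k)J_{B_k}(x_k)^T+\lambda I\bigr)u=F_{B_k}(x_k)$;

\quad 3. put $x_{k+1}=x_k-J_{B_k}(x_k)^Tu$.
}}
\end{center}

The scheme keeps only the current point between iterations and evaluates only the sampled equations.

\section{Convergence analysis}\label{sec:analysis}

\subsection{Using quadratic damping}

\begin{theorem}\label{th:main}
There is an absolute constant $C$ with the following property. Let $\delta\in(0,1)$, and let Assumptions~\ref{as:lip} and~\ref{as:nondeg} hold with $R=800\,r_0/(\delta\sqrt\mu)$. Run Scheme~1 with any $b\in\{1,\dots,m\}$ and with
\begin{equation}\label{eq:damping}
\lambda\ge\max\Bigl\{\lambda_b,\ C\mu\Bigl(1+\frac{Q^2}{\delta^2}\Bigr)\Bigr\}.
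\end{equation}
Then, with probability at least $1-\delta$, the iterates stay in $\cF$, converge to a solution $x^*$ of \eqref{eq:system}, and satisfy
\[
\|x_k-x^*\|\le R\exp\Bigl(-2^{-16}\,\frac bm\,\frac\mu\lambda\,k\Bigr)\qquad\text{for all }k\ge0 .
\]
\end{theorem}

For fixed $\delta$ and equality in \eqref{eq:damping}, the accuracy $\|x_k-x^*\|\le\epsilon R$ is reached after
\begin{equation}\label{eq:count}
O\Bigl(\frac mb\Bigl(\frac{\lambda_b}\mu+1+Q^2\Bigr)\ln\frac1\epsilon\Bigr)
\end{equation}
iterations. The exponent in Theorem~\ref{th:main} is of the right order even for linear systems. Indeed, for $F(x)=\sqrt\mu\,x$ we have
\begin{equation}\label{eq:identity}
\E x_k=\Bigl(1-\frac{p\mu}{\lambda+\mu}\Bigr)^kx_0 .
\end{equation}

Block Kaczmarz methods for linear systems can be insensitive to the leading singular values \cite{DerezinskiYang}. Theorem~\ref{th:main} carries this property over to the nonlinear case. Let $K(x_0)=\sum_jk_ju_ju_j^T$ be a spectral decomposition with $k_1\ge k_2\ge\dots$, and put
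\[
\chi_s=m\max_i\sum_{j\le s}(u_j)_i^2,\qquad M_s^2=\max_i\sum_{j>s}k_j(u_j)_i^2 .
\]
Here $\chi_s$ is of order $s$ when the leading eigenvectors are spread evenly over the equations. The number $M_s$ is the largest row norm of $J(x_0)$ after its $s$ leading singular components are removed. Since $\df(\lambda/p)\le\chi_s+bM_s^2/\lambda$, we obtain the following.

\begin{corollary}\label{cor}
If $b\ge32(\chi_s+1)\ln(2m)$, then $\lambda_b\le32M_s^2\ln(2m)$. Hence \eqref{eq:count} is bounded independently of the $s$ largest singular values of $J(x_0)$.
\end{corollary}

\subsection{Using smaller damping}

The next theorem shows that the term $Q^2\mu$ in \eqref{eq:damping} is necessary. The same example applies to SGD, which we write as
\begin{equation}\label{eq:sgd}
x_{k+1}=x_k-\eta_kJ_{B_k}(x_k)^TF_{B_k}(x_k).
\end{equation}

\begin{theorem}\label{th:trap}
For each $m\ge2$ there is a number $Q_0(m)$ with the following property. Let $1\le b<m$, let $L,\mu,r_0>0$ satisfy $Q\ge Q_0(m)$, and put
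\[
\Lambda=\Bigl(\frac{1-b/m}{1600}\Bigr)^2Q^2\mu .
\]
There are a map $F:\R^m\to\R^m$ and a point $x_0$ with $\|F(x_0)\|=r_0$ such that:
\begin{itemize}
\item[(a)] Assumptions~\ref{as:lip} and~\ref{as:nondeg} and the bound $\|J(x)\|^2\le\Lambda$ hold on all of $\R^m$;
\item[(b)] for every sequence of batches of size $b$ and every sequence $\lambda_k\in[0,\Lambda]$, the iterates \eqref{eq:sgn} satisfy
\[
r_0\le\|F(x_k)\|\le(6m+3)r_0\qquad\text{for all }k\ge0;
\]
\item[(c)] the same holds for the iterates \eqref{eq:sgd} with any $\eta_k\in[\frac1{2\Lambda},\frac1\Lambda]$.
\end{itemize}
\end{theorem}

By (a), the choice $\lambda=\Lambda$ satisfies $\lambda\ge\lambda_b$, so the failure is due to the nonlinearity. For $b\le m/2$ and fixed $\delta$, the thresholds in Theorems~\ref{th:main} and~\ref{th:trap} differ by a constant factor. Any constant damping that is safe for the whole class must exceed $\Lambda$. By \eqref{eq:identity}, the term $\frac mbQ^2$ in \eqref{eq:count} is then unavoidable as well.

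Part (b) allows the batches and the damping to be chosen adaptively. Under rule \eqref{eq:linear}, the upper bound in (b) gives $\lambda_k=O(m^{3/2}Q\mu)\le\Lambda$ by induction, once $Q$ is large. Thus the method of three stochastic squares with unit step can fail even when each batch omits a single equation. Neither a line search on the batch nor a different order of batches repairs it.

\subsection{Using an arbitrary weighted step}

We deduce Theorem~\ref{th:main} from a statement about the general iteration \eqref{eq:weighted}. In this subsection the $B_k$ are independent copies of any random variable $B$ with finitely many values, and the $W_B(x)$ are any symmetric positive semidefinite matrices. Let $h,\lambda,\nu>0$ and put $H(x)=h^{-1}\E W_B(x)$. We require $H(x)\succ0$ and, for all $x,y\in\cF$ and all $B$:
\begin{itemize}
\item[(W1)] $J(x)^TW_B(x)J(x)\preceq I$;
\item[(W2)] $\lambda W_B(x)\preceq H(x)\preceq I$;
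\item[(W3)] $H(x)\preceq\bigl(1+L\|x-y\|/\sqrt\lambda\bigr)^2H(y)$;
\item[(W4)] $\|J(x)^TH(y)F(x)\|^2\ge\nu\|F(x)\|^2_{H(y)}$.
\end{itemize}
Condition (W1) excludes overshooting. Condition (W2) compares the weight of one batch with the mean weight, and (W3) says that the mean weight varies slowly. Condition (W4) is the Polyak--{\L}ojasiewicz inequality for the weighted residual.

\begin{theorem}\label{th:general}
There is an absolute constant $C$ with the following property. Let $\delta\in(0,1)$, and let Assumption~\ref{as:lip} and (W1)--(W4) hold with $R=200\,r_0/(\delta\sqrt\nu)$. Suppose that
\[
\lambda\ge C\Bigl(\nu+\frac{L^2r_0^2}{\delta^2\nu}\Bigr).
\]
Then, with probability at least $1-\delta$, the iterates \eqref{eq:weighted} stay in $\cF$, converge to a solution $x^*$ of \eqref{eq:system}, and satisfy $\|x_k-x^*\|\le R\exp(-2^{-12}\nu hk)$ for all $k\ge0$.
\end{theorem}

The proof divides the iterations into phases. Within a phase it compares them with gradient descent on a linear model frozen at an auxiliary point, the \emph{anchor}. The threshold arises as follows. Sampling noise enters along the rows of the Jacobian, and these are the directions in which the mean dynamics restores the iterate. The noise therefore does not accumulate, and its typical size stays of order $r_0/\sqrt\lambda$ for any conditioning. The linear model tolerates displacements of order $\sqrt\mu/L$. The two lengths coincide at $\lambda=Q^2\mu$.

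Our potential is a function of the iterate and the anchor, modelled on the Moreau envelope used in \cite{DavisDrusvyatskiy}. Stopping times keep the iterates in a ball, as in \cite{Oymak,Aiming}. The new ingredient is the estimate of the noise in Lemma~\ref{lm:track}.

\section{The Gauss--Newton method and stochastic gradient descent}\label{sec:sgd}

\begin{theorem}\label{th:sgd}
There is an absolute constant $C$ with the following property. Let $\delta\in(0,1)$, and let Assumptions~\ref{as:lip} and~\ref{as:pl} hold with $R=200\,r_0/(\delta\sqrt\mu)$. Run \eqref{eq:sgd} with independent uniform batches and a constant step
\[
0<\eta\le\min\Bigl\{\frac1{\beta_b},\ \frac1{C\mu(1+Q^2/\delta^2)}\Bigr\}.
\]
Then, with probability at least $1-\delta$, the iterates converge to a solution $x^*$ of \eqref{eq:system}, and $\|x_k-x^*\|\le R\exp(-2^{-12}p\eta\mu k)$ for all $k\ge0$.
\end{theorem}

The usual analysis bounds the expected decrease of $\|F\|^2$ in one step \cite{Bassily}, \cite[Theorem 18]{YG2021}. When the residual stays of order $r_0$, it gives the first row of Table~\ref{tab}, which contains a product of two condition numbers. Theorem~\ref{th:sgd} improves on that row when $1+Q^2\ll\kappa_b\kappa$. For larger $Q$ the earlier estimate is the better one.

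Liu, Drusvyatskiy, Belkin, Davis and Ma \cite{Aiming} remove one condition number under an additional aiming condition. For least squares they verify it when the distance to the solution set is $O(\mu/(L\|J\|))$. For the worst-case distance $r_0/\sqrt\mu$ this means $Q\lesssim\kappa^{-1/2}$. Theorem~\ref{th:sgd} gives the step $1/\beta_b$ and the same rate whenever $1+Q^2$ is at most a small multiple of $\kappa_b$. In this range the Jacobian may change along the trajectory by a constant fraction of $\sqrt{\beta_b}$. By Theorem~\ref{th:trap}(c), the range cannot be enlarged by more than a constant factor when $b\le m/2$.

SGD with a constant step needs $\Omega(\kappa)$ iterations in the worst case even on linear systems, since its mean iterate follows gradient descent. In the setting of Corollary~\ref{cor}, $\kappa$ can tend to infinity while \eqref{eq:count} stays bounded. So the Gauss--Newton method keeps an unbounded advantage with small batches and for any fixed $Q$.

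We have not optimized the constants or the dependence on $\delta$, and the choice of $\lambda$ uses bounds on $L$, $\mu$, $r_0$ and $\lambda_b$. Theorem~\ref{th:trap} concerns the iterations \eqref{eq:sgn} and \eqref{eq:sgd}. It does not restrict methods that shorten the step \eqref{eq:sgn}, store past information, or run an inner solver on a fixed linearization.

\section*{Appendix}

\subsection*{Auxiliary statements}

We use two published inequalities.

\emph{Matrix Chernoff bound} \cite[Theorem 2.2]{Tropp}. Let $b$ matrices be sampled uniformly without replacement from a finite family of positive semidefinite $m\times m$ matrices of norm at most $\rho$. If their sum $X$ has mean $I$, then $\mathbb P\{\lambda_{\min}(X)\le\frac12\}\le m\,e^{-1/(8\rho)}$.

\emph{Burkholder's inequality} \cite{Burkholder}. Martingale differences $\zeta_j$ with values in a Euclidean space satisfy $\E\|\sum_j\zeta_j\|^4\le81\,\E(\sum_j\|\zeta_j\|^2)^2$.

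\medskip
The first lemma explains the definition of $\lambda_b$.

\begin{lemma}\label{lm:weights}
For the weights of Scheme~1 with $\lambda\ge\lambda_b$ we have $\E W_B(x_0)\succeq\frac12\bigl(K(x_0)+\frac\lambda pI\bigr)^{-1}$.
\end{lemma}

\begin{proof}
We omit the argument $x_0$ and put $t=\lambda/p$. For $m\ge2$ the indicator vector of $B$ has covariance matrix $p\frac{m-b}{m-1}(I-\frac1m\mathbf 1\mathbf 1^T)\preceq pI$; for $m=1$ the covariance is zero. Hence, for $X\succeq0$ and $w\in\R^m$,
\begin{equation}\label{eq:cov}
\E\|(S_B-pI)w\|_X^2\le p\|w\|^2\max_iX_{ii}.
\end{equation}

Suppose first that $\lambda\ge\max_iK_{ii}$. Take $u=S_Bw/p$ in \eqref{eq:var} and apply \eqref{eq:cov} with $X=K$. This gives
\[
\E\la W_Bv,v\ra\ge2\la w,v\ra-\la(K+2tI)w,w\ra .
\]
Maximizing over $w$, we get $\E W_B\succeq(K+2tI)^{-1}\succeq\frac12(K+tI)^{-1}$.

Otherwise $b\ge16(\df(t)+1)\ln(2m)$. Put $\Sigma=p(J^TJ+tI)$ and consider the event
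\[
\mathcal A=\{J^TS_BJ+\lambda I\succeq\tfrac12\Sigma\}.
\]
This inequality always holds on the kernel of $J$. On the row space of $J$ we apply the matrix Chernoff bound to the matrices $\Sigma^{-1/2}(\nabla F_i\nabla F_i^T+\frac\lambda bI)\Sigma^{-1/2}$. Their norms are at most $(\df(t)+1)/b$, so $\mathbb P(\mathcal A^c)\le1/(4m)\le p/4$.

Fix $v$ and let $q_B(d)=\|S_B(v-Jd)\|^2+\lambda\|d\|^2$. Put $d_*=J^T(K+tI)^{-1}v$ and $w=v-Jd_*$. Then $J^Tw=td_*$ and
\[
q_*:=\E q_B(d_*)=p\|w\|^2+\lambda\|d_*\|^2=\lambda\la(K+tI)^{-1}v,v\ra .
\]
Since $q_B$ is quadratic,
\[
q_B(d_*)-\min q_B=\|J^T(S_B-pI)w\|^2_{(J^TS_BJ+\lambda I)^{-1}} .
\]
On $\mathcal A$ this is at most $\frac2p\|(S_B-pI)w\|^2_{K(K+tI)^{-1}}$. By \eqref{eq:cov}, the mean of the last expression is at most $2\df(t)q_*/b\le q_*/4$. On $\mathcal A^c$ the difference is at most $q_B(d_*)\le q_*/p$. Therefore $\E\min q_B\ge q_*/2$, and \eqref{eq:var} completes the proof.
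\end{proof}

Lemmas~\ref{lm:linear}--\ref{lm:phase} describe one phase of the general iteration \eqref{eq:weighted}, under Assumption~\ref{as:lip} and (W1)--(W4). Fix an integer $N\ge1$, put $T=Nh$, and define the potential
\[
\Phi(x,y)=\|F(y)\|_{H(y)}^2+\frac4T\|x-y\|^2 .
\]
The phase starts at a point $x$ with an anchor $y$. Within these lemmas we number the iterates from the start of the phase, so that $x_0=x$. Write $\Phi=\Phi(x,y)$ and suppose that $\Phi>0$. Put $D=4\sqrt{T\Phi}$ and $\gamma=LT\sqrt\Phi$. We assume that
\begin{equation}\label{eq:phase}
\nu T\le1,\qquad\gamma\le c_1,\qquad\lambda\nu T^2\ge C_1,\qquad\{x':\|x'-y\|\le D\}\subseteq\cF .
\end{equation}
Here $c_1\le1/16$ is a sufficiently small and $C_1\ge4$ a sufficiently large absolute constant. The constants $C$ below do not depend on them.

Write $f=F(y)$, $J=J(y)$, $H=H(y)$ and $d_k=x_k-y$. From \eqref{eq:phase} we get
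\[
\lambda T\ge C_1,\qquad L^2D^2=\frac{16\gamma^2}T,\qquad\frac{LD}{\sqrt\lambda}\le\frac14 .
\]
So (W3) gives $\frac12H\preceq H(x')\preceq2H$ whenever $\|x'-y\|\le D$. Since $H(\cdot)\preceq I$, inequality \eqref{eq:taylor} also holds in the norms $\|\cdot\|_{H(\cdot)}$.

The frozen linear model and its gradient descent trajectory are
\[
\ell(z)=\|f+Jz\|_H^2,\qquad z_0=d_0,\qquad z_{k+1}=z_k-hJ^TH(f+Jz_k).
\]
Put $G=\sqrt h\,H^{1/2}J$, $P=I-G^TG$ and $a=\max_{k\le N}\|z_k\|$. Averaging (W1) shows that $0\preceq P\preceq I$.

The next lemma measures the progress of the linear model.

\begin{lemma}\label{lm:linear}
We have $a^2\le T\Phi$. If $N/2<N'\le N$ and $z=z_{N'}$, then $a^2\le13(\|d_0\|^2+\|z\|^2)$ and
\begin{equation}\label{eq:descent}
\ell(z)+\frac{\|z\|^2}{2T}\le(1-2^{-9}\nu T)\,\ell(0)+\frac{3\|d_0\|^2}T .
\end{equation}
\end{lemma}

\begin{proof}
The function $\ell$ is convex with a $(2/h)$-Lipschitz gradient, and $z_k$ is gradient descent with step $h/2$. Hence $\ell(z_k)$ is nonincreasing, and
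$\|z_{k+1}-w\|^2\le\|z_k-w\|^2-h(\ell(z_{k+1})-\ell(w))$ for every $w$. Summation gives
\begin{equation}\label{eq:gd}
\|z_k-w\|^2+kh\,\ell(z_k)\le\|d_0-w\|^2+kh\,\ell(w).
\end{equation}
The case $w=0$ yields $a^2\le T\Phi$.

Next, $z_k=P^kd_0+\bar z_k$, where $\bar z_k=-h\sum_{j<k}P^jJ^THf$. For $s\in[0,1]$ and $k\le2N'$ we have $\sum_{j<k}s^j\le2\sum_{j<N'}s^j$. So $\|\bar z_k\|\le2\|\bar z_{N'}\|$ for $k\le N$, and $a\le3\|d_0\|+2\|z\|$. This gives the second bound on $a^2$.

To prove \eqref{eq:descent}, put
\[
\varphi(w)=\|F(y+w)\|_H,\qquad t=\frac{\nu T}{64},\qquad\varrho=\frac{2t\varphi(0)}{\sqrt\nu}\le D .
\]
Let $w_*$ minimize $\varphi(w)+\frac12\sqrt\nu\|w\|$ over $\|w\|\le\varrho$. By (W4), $\|\nabla\varphi\|\ge\sqrt\nu$ at the points of this ball where $\varphi>0$. Therefore either $\varphi(w_*)=0$ or $\|w_*\|=\varrho$. In both cases $\varphi(w_*)\le(1-t)\varphi(0)$. By \eqref{eq:taylor},
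\[
\sqrt{\ell(w_*)}\le(1-t)\varphi(0)+\tfrac L2\varrho^2\le(1-t/2)\varphi(0).
\]
Also $4\varrho^2/T=t\ell(0)/4$. It follows that $\ell(w_*)+4\|w_*\|^2/T\le(1-t/4)\ell(0)$. Now apply \eqref{eq:gd} with $k=N'$, once for $w=0$ and once for $w=w_*$:
\[
\ell(z)+\frac{\|z\|^2}T\le\ell(0)+\frac{2\|d_0\|^2}T,\qquad
\ell(z)\le(1-t/4)\ell(0)+\frac{4\|d_0\|^2}T .
\]
The average of these two inequalities is \eqref{eq:descent}.
\end{proof}

Let $\E_k$ denote expectation conditional on $B_0,\dots,B_{k-1}$. Define
\begin{align*}
u_k&=W_{B_k}(x_k)F(x_k),&\bar u_k&=\E_ku_k=hH(x_k)F(x_k),\\
V_k&=\la u_k,F(x_k)\ra,&\bar V_k&=\E_kV_k=h\|F(x_k)\|_{H(x_k)}^2 .
\end{align*}
At each point of $\cF$, conditions (W1) and (W2) imply $W_BKW_B\preceq W_B$ and $W_BH^{-1}W_B\preceq W_B/\lambda$. Thus, when $x_k\in\cF$,
\begin{equation}\label{eq:u}
\|J(x_k)^Tu_k\|^2\le V_k,\quad
\|u_k\|^2_{H(x_k)^{-1}}\le\frac{V_k}\lambda,\quad
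\|\bar u_k\|^2_{H(x_k)^{-1}}\le\frac{\bar V_k}\lambda,\quad
\|\bar u_k\|^2\le h\bar V_k .
\end{equation}
The third bound follows from the second by Jensen's inequality, and the fourth from $H(x_k)\preceq I$.

The next lemma confines the iterates to a neighbourhood of the anchor.

\begin{lemma}\label{lm:local}
There is a stopping time $\tau\in\{1,\dots,N\}$ such that $\mathbb P\{\tau<N\}\le16/(\lambda T)$ and, for every outcome,
\[
\max_{k\le\tau}\|d_k\|\le D,\qquad\sum_{k<\tau}V_k\le32T\Phi .
\]
Moreover, the variable $Z=(32T\Phi)^{-1}\sum_{k<\tau}\bar V_k$ satisfies $\E e^{Z/2}\le2$.
\end{lemma}

\begin{proof}
Put $w_k=F(x_k)-J(x_k)d_k$ and $\omega_k=\la W_{B_k}(x_k)w_k,w_k\ra$. Suppose that $\|d_k\|\le D$. By \eqref{eq:taylor}, $\|w_k-f\|\le LD^2/2=8\gamma\sqrt\Phi$. Hence $\|w_k\|_{H(x_k)}\le(\sqrt2+\frac12)\sqrt\Phi\le2\sqrt\Phi$. By (W2) and the definition of $H$,
\[
0\le\omega_k\le4\Phi/\lambda\le T\Phi,\qquad\E_k\omega_k\le4h\Phi .
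\]
By \eqref{eq:u} and the Cauchy--Schwarz inequality for the form $W_{B_k}(x_k)$,
\begin{align*}
\|d_{k+1}\|^2&=\|d_k\|^2-2\la u_k,F(x_k)-w_k\ra+\|J(x_k)^Tu_k\|^2\\
&\le\|d_k\|^2-V_k+2\sqrt{V_k\omega_k}\ \le\ \|d_k\|^2-\tfrac12V_k+2\omega_k .
\end{align*}
Let $\tau$ be the first $k\le N$ with $\sum_{j<k}\omega_j>5T\Phi$, and let $\tau=N$ if there is none. Induction on $k\le\tau$ gives $\sum_{j<k}\omega_j\le6T\Phi$ and
\[
\|d_k\|^2+\tfrac12\sum_{j<k}V_j\le\tfrac14T\Phi+12T\Phi\le D^2 .
\]
If $\tau<N$, then $\sum_{j<\tau}(\omega_j-\E_j\omega_j)>T\Phi$. This martingale sum has variance at most $N(4\Phi/\lambda)(4h\Phi)$. Chebyshev's inequality gives the bound on $\mathbb P\{\tau<N\}$.

Finally, write $Z=\sum_j\alpha_j$ with $\alpha_j=\mathbf 1_{\{j<\tau\}}\bar V_j/(32T\Phi)$. Each $\alpha_j$ is determined by $B_0,\dots,B_{j-1}$. The bound on $\sum_{j<\tau}V_j$ shows that $\E_i\sum_{j\ge i}\alpha_j\le1$ for every $i$. Successive conditioning in
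\[
Z^q\le q!\sum_{j_1\le\dots\le j_q}\alpha_{j_1}\cdots\alpha_{j_q}
\]
gives $\E Z^q\le q!$ for all integers $q\ge0$. Hence $\E e^{Z/2}\le2$.
\end{proof}

The following lemma is the main estimate. Its noise term is $\Phi/\lambda$, and it does not grow with the length of the phase.

\begin{lemma}\label{lm:track}
There is a nonrandom integer $N'\in(N/2,N]$ such that $\tau'=\min\{\tau,N'\}$ satisfies
\[
\E\|d_{\tau'}-z_{N'}\|^2\le C\Bigl(\gamma^2a^2+\frac\Phi\lambda\Bigr).
\]
\end{lemma}

\begin{proof}
For $s\in[0,1]$ we have $\sum_{i\ge0}s(1-s)^{2i}\le1$. The singular value decomposition of $G$ therefore gives
\begin{equation}\label{eq:gram}
\sum_{i\ge0}\|P^iG^Tv\|^2\le\|v\|^2,\qquad\sum_{i\ge0}\|GP^iw\|^2\le\|w\|^2\qquad\text{for all }v,w .
\end{equation}
For $j<\tau$ put $s_j=H^{-1/2}H(x_j)F(x_j)-H^{1/2}(f+Jd_j)$. Then
\[
d_{j+1}=d_j-hJ^TH(f+Jd_j)-\sqrt h\,G^Ts_j-(J(x_j)-J)^T\bar u_j-J(x_j)^T(u_j-\bar u_j).
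\]
Consequently $d_k=z_k+n_k+e_k$ for $k\le\tau$, where
\begin{align*}
n_k&=-\sum_{j<\min\{k,\tau\}}P^{k-1-j}J(x_j)^T(u_j-\bar u_j)&&(k\le N),\\
e_k&=-\sum_{j<k}P^{k-1-j}\bigl(\sqrt h\,G^Ts_j+(J(x_j)-J)^T\bar u_j\bigr)&&(k\le\tau).
\end{align*}

\emph{The noise.} Let $Y=\frac1N\sum_{k=1}^N\|n_k\|^2$. Grouping the terms by $j$, we write the vector $(n_1,\dots,n_N)$ as a sum $\sum_j\zeta_j$ of martingale differences in $(\R^n)^N$. For $j<\tau$ and any $v\in\R^m$, the identity $J^T=G^T(hH)^{-1/2}$ and \eqref{eq:gram} give
\[
\sum_{i<N}\|P^iJ(x_j)^Tv\|^2\le\frac2h\|v\|^2_{H^{-1}}+2NL^2D^2\|v\|^2\le\frac Ch\|v\|^2_{H(x_j)^{-1}} .
\]
Here we used $NL^2D^2=16\gamma^2/h$ and $H(x_j)\preceq I$. Take $v=u_j-\bar u_j$ and apply \eqref{eq:u} and Lemma~\ref{lm:local}:
\[
\sum_j\|\zeta_j\|^2\le\frac C{h\lambda}\sum_{j<\tau}(V_j+\bar V_j)\le CN(1+Z)\frac\Phi\lambda .
\]
Burkholder's inequality now yields
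\begin{equation}\label{eq:Y}
\E Y^2\le C(\Phi/\lambda)^2 .
\end{equation}

\emph{The nonlinear error.} We have
\[
s_j=\bigl(H^{-1/2}H(x_j)H^{-1/2}-I\bigr)H^{1/2}F(x_j)+H^{1/2}\bigl(F(x_j)-f-Jd_j\bigr).
\]
By (W3), the matrix in the first bracket has norm at most $3LD/\sqrt\lambda$. Also $h\|F(x_j)\|_H^2\le2\bar V_j$. By \eqref{eq:taylor}, the second term has norm at most $LD\|d_j\|/2$. Therefore
\[
h\|s_j\|^2\le\frac{C\gamma^2}T\Bigl(\frac{\bar V_j}\lambda+h\|d_j\|^2\Bigr).
\]
Pairing with a unit vector and using the second inequality in \eqref{eq:gram}, we obtain, for $k\le\tau$,
\[
\Bigl\|\sum_{j<k}P^{k-1-j}\sqrt h\,G^Ts_j\Bigr\|^2\le\sum_{j<k}h\|s_j\|^2
\le C\gamma^2\Bigl(\frac{Z\Phi}\lambda+\frac1N\sum_{j<k}\|d_j\|^2\Bigr).
\]
For the other part of $e_k$, the last bound in \eqref{eq:u} and the Cauchy--Schwarz inequality give
\[
\Bigl(\sum_{j<k}L\|d_j\|\,\|\bar u_j\|\Bigr)^2\le L^2\Bigl(\sum_{j<k}\bar V_j\Bigr)\sum_{j<k}h\|d_j\|^2
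\le32\gamma^2Z\,\frac1N\sum_{j<k}\|d_j\|^2 .
\]
Substituting $d_j=z_j+n_j+e_j$, we arrive at
\[
\|e_k\|^2\le C\gamma^2(1+Z)\Bigl(\frac\Phi\lambda+a^2+Y+\frac1N\sum_{j<k}\|e_j\|^2\Bigr),\qquad k\le\tau .
\]
Choose $c_1$ so small that $C\gamma^2\le1/8$ in this inequality. The discrete Gronwall lemma gives
\[
\max_{k\le\tau}\|e_k\|^2\le C\gamma^2(1+Z)e^{(1+Z)/8}\Bigl(\frac\Phi\lambda+a^2+Y\Bigr)
\le C\gamma^2e^{Z/4}\Bigl(\frac\Phi\lambda+a^2+Y\Bigr).
\]
By the Cauchy--Schwarz inequality, Lemma~\ref{lm:local} and \eqref{eq:Y},
\[
\E\max_{k\le\tau}\|e_k\|^2\le C(\gamma^2a^2+\Phi/\lambda).
\]

\emph{The end of the phase.} At least $N/2$ integers lie in $(N/2,N]$. For one of them, $N'$, we have $\E\|n_{N'}\|^2\le2\E Y\le C\Phi/\lambda$. If $\tau\ge N'$, then $d_{\tau'}-z_{N'}=n_{N'}+e_{N'}$. Otherwise $\|d_{\tau'}-z_{N'}\|^2\le(D+a)^2\le25T\Phi$, and this case has probability at most $16/(\lambda T)$. Adding the two contributions proves the lemma.
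\end{proof}

Moving the anchor along the linear trajectory now decreases the potential.

\begin{lemma}\label{lm:phase}
With $y'=y+z_{N'}$,
\[
\E\sqrt{\Phi(x_{\tau'},y')}\le(1-2^{-12}\nu T)\sqrt\Phi-2^{-7}\sqrt\nu\,\|y'-y\| .
\]
\end{lemma}

\begin{proof}
Write $z=z_{N'}$. By (W3) and \eqref{eq:taylor},
\[
\|F(y')\|_{H(y')}\le\bigl(1+La/\sqrt\lambda\bigr)\bigl(\sqrt{\ell(z)}+La^2/2\bigr).
\]
Lemma~\ref{lm:linear} gives $\ell(z)\le\Phi$, $La^2\le\sqrt\Phi$ and $La/\sqrt\lambda\le1$. Squaring, we obtain
\[
\|F(y')\|^2_{H(y')}\le\ell(z)+C\Bigl(La^2\sqrt\Phi+\frac{La\Phi}{\sqrt\lambda}\Bigr)
\le\ell(z)+\frac{C\gamma}T\Bigl(a^2+\frac\Phi\lambda\Bigr).
\]
Combine this with Lemmas~\ref{lm:linear} and~\ref{lm:track}:
\[
\E\Phi(x_{\tau'},y')\le(1-2^{-9}\nu T)\ell(0)+\frac{(3+C\gamma)\|d_0\|^2}T-\frac{(\frac12-C\gamma)\|z\|^2}T+\frac{C\Phi}{\lambda T}.
\]
Choose $c_1$ so that $C\gamma\le1/4$, and take $C_1\ge2^{10}C$. The first two terms on the right then sum to at most $(1-2^{-9}\nu T)\Phi$, and the last term is at most $2^{-10}\nu T\Phi$. Hence
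\[
\E\Phi(x_{\tau'},y')\le\Phi-2^{-10}\nu T\Phi-\frac{\|z\|^2}{4T}
\le\Phi-2^{-11}\nu T\Phi-2^{-6}\sqrt{\nu\Phi}\,\|z\|,
\]
where the last step uses the inequality of arithmetic and geometric means. It remains to apply $\sqrt s\le\sqrt\Phi+(s-\Phi)/(2\sqrt\Phi)$, which holds for all $s\ge0$.
\end{proof}

\subsection*{Main statements}

We begin with the general theorem and then deduce the two convergence results from it.

\begin{proof}[Proof of Theorem~\ref{th:general}]
Put $r=r_0/\delta$ and $T_*=\min\{c_1/(Lr),1/\nu\}$. If the constant in the theorem is at least $4C_1/c_1^2$, then $\lambda\nu T_*^2\ge4C_1$. In particular $T_*\ge1/\lambda$. Averaging (W2) gives $h\le1/\lambda$. So $N=\lfloor T_*/h\rfloor\ge1$ and $T=Nh\in[T_*/2,T_*]$. Thus
\[
\nu T\le1,\qquad LTr\le c_1,\qquad\lambda\nu T^2\ge C_1 .
\]

We define stopping times $k_j$ and anchors $y_j$, starting from $k_0=0$ and $y_0=x_0$. Put $q=1-2^{-12}\nu T$, $\Phi_j=\Phi(x_{k_j},y_j)$ and
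\[
U_j=q^{-j}\sqrt{\Phi_j}+2^{-7}\sqrt\nu\sum_{i<j}q^{-i-1}\|y_{i+1}-y_i\| .
\]
Suppose that $U_j\le r$. Then $\sqrt{\Phi_j}\le r$, $\|y_j-x_0\|\le128r/\sqrt\nu$ and $4\sqrt{T\Phi_j}\le4r/\sqrt\nu$. So \eqref{eq:phase} holds for the pair $(x_{k_j},y_j)$. The batches from time $k_j$ onwards are independent of the past. We apply Lemmas~\ref{lm:local}--\ref{lm:phase} conditionally and put $k_{j+1}=k_j+\tau'$ and $y_{j+1}=y'$. If $\Phi_j=0$, the iterate is a solution and stays fixed; we then put $k_{j+1}=k_j+1$ and $y_{j+1}=y_j$.

By Lemma~\ref{lm:phase}, the process $U_j$, stopped when it first exceeds $r$, is a nonnegative supermartingale. Its initial value is at most $r_0$. By the maximal inequality, with probability at least $1-\delta$ we have $U_j\le r$ for all $j$. On this event
\[
\sqrt{\Phi_j}\le q^jr,\qquad\sum_{i\ge j}\|y_{i+1}-y_i\|\le\frac{128\,q^jr}{\sqrt\nu}.
\]
So the anchors converge to a point $x^*$. By (W3), $H$ is uniformly positive definite on $\cF$, and therefore $F(x^*)=0$.

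Let $k_j\le k<k_{j+1}$. Lemma~\ref{lm:local} gives $\|x_k-y_j\|\le4\sqrt{T\Phi_j}$. Hence $x_k\in\cF$ and $\|x_k-x^*\|\le132\,q^jr/\sqrt\nu$. Each phase has between $1$ and $N$ steps, so $j>k/N-1$ and $q^j\le q^{-1}\exp(-2^{-12}\nu hk)$. Since $132/q\le200$, the theorem follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
We verify (W1)--(W4) with $h=p/\lambda$, with $\nu=\mu/16$, and with $\lambda/8$ in the role of $\lambda$.

By \eqref{eq:var}, $W_B\preceq(K+\lambda I)^{-1}$, which gives (W1). Also $W_B\preceq S_B/\lambda$, so $H\preceq I$.

For $t\ge\lambda$ and $x,y\in\cF$, the triangle inequality gives
$\|u\|_{K(y)+tI}\le\|u\|_{K(x)+tI}+L\|x-y\|\,\|u\|$. Hence
\begin{equation}\label{eq:compare}
K(y)+tI\preceq\bigl(1+L\|x-y\|/\sqrt\lambda\bigr)^2(K(x)+tI).
\end{equation}
Take $t=\lambda$, pass to the block $B\times B$, invert and average. This proves (W3).

For a large enough $C$ in \eqref{eq:damping} we have $2LR/\sqrt\lambda\le1/4$, so the factor in \eqref{eq:compare} is at most $2$. Lemma~\ref{lm:weights} and \eqref{eq:compare} with $t=1/h$ then give, for all $x,y\in\cF$,
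\begin{equation}\label{eq:Hlower}
H(y)\succeq\tfrac12H(x_0)\succeq\tfrac14(I+hK(x_0))^{-1}\succeq\tfrac18(I+hK(x))^{-1}.
\end{equation}
Since $h\le1/\lambda$, we get $H(x)\succeq\frac\lambda8(K(x)+\lambda I)^{-1}\succeq\frac\lambda8W_B(x)$. This proves (W2).

Since $h\le1/\mu$, Assumption~\ref{as:nondeg} and \eqref{eq:Hlower} give $H(y)^{-1}\preceq\frac{16}\mu K(x)$. So $H(y)K(x)H(y)\succeq\frac\mu{16}H(y)$, which implies (W4). Theorem~\ref{th:general} now applies and gives the stated radius and rate.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:sgd}]
Take $W_B=\eta S_B$, $h=p\eta$, $\lambda=1/\eta$ and $\nu=\mu$. Then $H=I$, so (W2) and (W3) hold. Condition (W1) follows from $\eta\le1/\beta_b$, and (W4) is Assumption~\ref{as:pl}. Apply Theorem~\ref{th:general}.
\end{proof}

The counterexample uses a map that is nearly constant along rays in a spherical shell around the solution. Inside the shell the steps are almost tangent to the spheres, so they lead outwards. The same effect is known to increase the norm of the weights in scale-invariant networks \cite{AroraLiLyu}.

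\begin{proof}[Proof of Theorem~\ref{th:trap}]
\emph{The system.} Put $\varsigma=(1-p)/1600$ and $e=\mathbf 1/\sqrt m$. For a large parameter $M$ let
\[
A=ee^T+M(I-ee^T),\qquad\Psi(x)=g(\|x\|)\,x,\qquad
g(\rho)=\begin{cases}\varsigma+1-\rho/2,&\rho\le1,\\ \varsigma+1/(2\rho),&\rho\ge1.\end{cases}
\]
Define $F(x)=A\Psi(x)$ and $x_0=e$.

The matrix $\Psi'(x)$ is symmetric and continuous in $x$. Its tangential eigenvalue is $g(\|x\|)$ and its radial eigenvalue is $\varsigma+\max\{1-\|x\|,0\}$. Both lie in $[\varsigma,2]$. Let $\hat x=x/\|x\|$, and let $\perp$ denote the component orthogonal to $x$. Then
\[
-2\Psi''(x)[v,w]=\begin{cases}
v\la\hat x,w\ra+w\la\hat x,v\ra+\hat x\la v_\perp,w_\perp\ra,&0<\|x\|<1,\\
\|x\|^{-2}\bigl(v_\perp\la\hat x,w\ra+w_\perp\la\hat x,v\ra+\hat x\la v_\perp,w_\perp\ra\bigr),&\|x\|>1.
\end{cases}
\]
So $\Psi'$ is $\frac32$-Lipschitz. Thus (a) holds with
\[
\mu=\varsigma^2,\qquad r_0=\varsigma+\tfrac12,\qquad L=\frac{2M}{r_0},\qquad Q=\frac{2M}{\varsigma^2},\qquad\Lambda=4M^2 .
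\]
Rescaling $x$ and $F$ preserves $Q$ and multiplies $\mu$, $\Lambda$, $\lambda_k$ and $1/\eta_k$ by a common factor. It produces any prescribed $\mu$ and $r_0$. So it suffices to treat this system for all large $M$. Below, the constants in $O(\cdot)$ depend only on $m$.

\emph{The invariant set.} We show that both methods preserve the conditions
\begin{equation}\label{eq:invariant}
1\le\|x\|\le\frac1\varsigma,\qquad y:=A^{-1}x\ \text{has positive entries},\qquad\frac{\max_iy_i}{\min_iy_i}\le1+\frac{2m}{M^2}.
\end{equation}
They hold at $x_0$. Suppose that they hold at $x$. Write $g=g(\|x\|)$, $F=F(x)$ and $J=J(x)$, and let $\bar y$ be the mean of the entries of $y$. We have
\[
F=gA^2y,\qquad(A^2y)_i=M^2(y_i-\bar y)+\bar y,\qquad m\bar y^2\le\|x\|^2\le m\bar y^2\Bigl(1+\frac{4m^2}{M^2}\Bigr).
\]
So the entries of $y$ lie between two positive constants that depend only on $m$, and $|(A^2y)_i|\le(2m+1)\bar y$. Since $g\|x\|=\varsigma\|x\|+\frac12\in[r_0,\frac32]$, we get
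\[
r_0\le g\|x\|\le\|F\|\le(2m+1)g\|x\|\le(6m+3)r_0 .
\]
Thus (b) and (c) follow once \eqref{eq:invariant} is shown to be invariant.

\emph{One step.} Both methods have the form $x_+=x-J^Tu$ with $u=S_Bu$. Put $V=\la u,F\ra$. For \eqref{eq:sgn} we have $V=\|J^Tu\|^2+\lambda_k\|u\|^2$, and for \eqref{eq:sgd} we have $V=\|u\|^2/\eta_k$. In both cases
\begin{equation}\label{eq:V}
\|J^Tu\|^2\le V\le8M^2\|u\|^2 .
\end{equation}
Since $\la u,e\ra^2\le p\|u\|^2$, we have $\|Au\|\ge M\sqrt{1-p}\,\|u\|$. Together with $\varsigma^2\|Au\|^2\le V\le\|F\|\,\|u\|$, this gives
\[
\|u\|=O(M^{-2}),\qquad V=O(M^{-2}),\qquad\|x_+-x\|=O(M^{-1}).
\]
Put $\alpha=\varsigma/g\in(0,1)$ and $s=(1-\alpha)V/\|x\|^2\ge0$. From $J=gA(I-(1-\alpha)\hat x\hat x^T)$ we obtain
\begin{equation}\label{eq:step}
J^Tu=gAu-sx,\qquad\la x,J^Tu\ra=\alpha V,\qquad\|x_+\|^2=\|x\|^2-2\alpha V+\|J^Tu\|^2 .
\end{equation}

\emph{The radius.} If $\|x\|\ge1/(2\varsigma)$, then $\alpha\ge\frac12$, so $\|x_+\|\le\|x\|$ by \eqref{eq:V} and \eqref{eq:step}. If $\|x\|\le2$, then $g\ge\frac14$ and $\alpha\le4\varsigma$. In this case, for large $M$,
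\[
\|J^Tu\|\ge\bigl(\tfrac14M\sqrt{1-p}-\|F\|\bigr)\|u\|\ge\tfrac15M\sqrt{1-p}\,\|u\| .
\]
Hence $\|J^Tu\|^2\ge64\varsigma M^2\|u\|^2\ge2\alpha V$, and $\|x_+\|\ge\|x\|$. Since $\|x_+-x\|\le1$, these two facts show that $1\le\|x_+\|\le1/\varsigma$.

\emph{The direction.} By \eqref{eq:step}, $A^{-1}x_+=(1+s)w$, where
\[
w=y-\frac{gu}{1+s}=y+O(M^{-2}).
\]
So $w$ has positive entries. It remains to bound $\max_iw_i/\min_iw_i$.

Consider first \eqref{eq:sgd}. Since $\eta_kg^2M^2\le1$, each $w_i$ is a convex combination of $y_i$ and $(1-M^{-2})\bar y$. If the latter number is at least $\min_iy_i$, the ratio does not increase. Otherwise, the inequality $\bar y-\min_iy_i\ge(\max_iy_i-\min_iy_i)/m$ gives $\max_iy_i/\min_iy_i<1+m/(M^2-1)$. The new ratio is then at most
\[
\frac{1+m/(M^2-1)}{1-M^{-2}}=1+\frac{m+1}{M^2}+O(M^{-4})\le1+\frac{2m}{M^2}.
\]

Now consider \eqref{eq:sgn}. The linearized residual $v=F+J(x_+-x)$ satisfies $S_Bv=\lambda_ku$, so $u_iv_i\ge0$ for all $i$. By \eqref{eq:step},
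\[
v=gA(x_++\alpha sx)=gA^2\bigl((1+s)w+\alpha sy\bigr).
\]
Since $s(y-w)=O(M^{-4})$, the entry $v_i$ is a positive multiple of
\[
M^2(w_i-\bar w)+\bar w+O(M^{-2}),
\]
where $\bar w=\min_iw_i+O(M^{-2})$ is the mean of the entries of $w$.

Suppose that $\max_iw_i/\min_iw_i>1+2m/M^2$. Then both $\max_iw_i-\bar w$ and $\bar w-\min_iw_i$ exceed $2M^{-2}\min_iw_i$. At an index where $w$ is largest we therefore have $v_i>0$, so $u_i\ge0$ and $w_i\le y_i$. At an index where $w$ is smallest we have $v_i<0$, so $u_i\le0$ and $w_i\ge y_i$. The ratio for $w$ is thus at most the ratio for $y$, which contradicts \eqref{eq:invariant}. This completes the proof.
\end{proof}

\end{document}
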